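\documentclass{amsart}
\usepackage{amsfonts,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\ba{\mathbf{a}}
\def\bc{\mathbf{c}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}

\begin{document}

\title{On Lasserre's KKT theorem: one multiplier at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a differentiable convex function be minimized over a convex set $\K$ described by differentiable, possibly nonconvex, inequalities. Lasserre proved that under Slater's condition and a nondegeneracy assumption, the minimizers are exactly the Karush-Kuhn-Tucker (KKT) points. We give a short proof of this theorem from the definitions. The active constraints are removed one after the other, and the multiplier of each is an explicit infimum. The Fritz John conditions, Farkas' lemma, separation and compactness are not used.
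\end{abstract}

\keywords{Convex optimization; KKT conditions; Slater's condition}
\subjclass{90C25 90C46}

\maketitle

\section{Introduction}

Let $f,g_1,\ldots,g_m:\R^n\to\R$ be differentiable, and consider the problem
\begin{equation}
\label{defpb}
\inf_{\bx}\,\{\,f(\bx)\::\:\bx\in\K\,\},\qquad
\K:=\{\,\bx\in\R^n\::\:g_j(\bx)\leq0,\ j=1,\ldots,m\,\}.
\end{equation}
The function $f$ and the set $\K$ are assumed convex. The $g_j$ need not be convex, nor their gradients continuous. {\it Slater's condition} asks for a point $\bx_0$ at which all the $g_j$ are negative. A point $\bx\in\K$ is a {\it KKT point} if there are $\lambda_1,\ldots,\lambda_m\geq0$ with
\begin{equation}
\label{kkt}
\nabla f(\bx)+\sum_{j=1}^m\lambda_j\nabla g_j(\bx)=0,\qquad
\lambda_jg_j(\bx)=0,\quad j=1,\ldots,m.
\end{equation}

For convex $g_j$ it is classical that, under Slater's condition, (\ref{kkt}) characterizes the minimizers. Lasserre \cite[Theorem 2.3]{las1} showed that convexity of $\K$ is enough, provided that no active constraint has a vanishing gradient. Nonsmooth versions were later given by Dutta and Lalitha \cite{dutta} and by Mart\'{\i}nez-Legaz \cite{ml}.

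The substance of the theorem is the existence of multipliers at a minimizer. We know of three earlier routes to it. The original proof \cite{las1} quotes the Fritz John theorem, which is usually derived from a theorem of the alternative, and then rules out a zero multiplier on $\nabla f$. The log-barrier argument of \cite[Theorem 3]{las2} obtains multipliers as limits along a subsequence, for compact $\K$ and continuously differentiable data. Finally, one can verify a classical constraint qualification (see \cite{chieu} for qualifications in this setting), pass from strict to weak linearized inequalities, and apply Farkas' lemma. The quoted theorems have elementary proofs, see e.g. Birbil et al. \cite{birbil}, Dax \cite{dax} and Bartl \cite{bartl}, but such a proof comes on top of the steps just listed.

The aim of this note is a direct proof that quotes nothing. It rests on one observation: {\it once the multiplier of a linearized constraint has been raised as far as possible, that constraint can be dropped.} This applies to strict inequalities, which are what differentiability provides, and it keeps the coefficient of $\nabla f$ equal to $1$. So there is no degenerate multiplier to exclude, no cone to close up, and no auxiliary minimum whose attainment must be proved.

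Several ingredients come from earlier work. Inequality (\ref{support}) below and the sufficiency argument are those of \cite{las1}, and the strict inequality (\ref{strict}) appears in the proof of \cite[Theorem 3]{las2}; all are reproved here. Choosing a constant as an infimum, one step at a time, is the device of Helly's extension step in the Hahn--Banach theorem, and Lemma \ref{drop} is a homogeneous form of the classical multiplier rule for a single constraint. Induction on the constraints is also a known approach to Farkas' lemma \cite{bartl} and to its convex version, and Basu et al. \cite[Theorem 5.2]{basu} prove Slater's duality theorem by eliminating the multipliers successively. Our contribution is the resulting proof of Lasserre's theorem. In contrast with \cite{bartl} and with Fourier--Motzkin elimination, its inductive step has no cases and leaves the remaining constraints unchanged.

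\section{Main result}

The hypothesis introduced in \cite{las1} is the following.

\begin{assumption}[nondegeneracy]
\label{ass1}
If $\bx\in\K$ and $g_j(\bx)=0$, then $\nabla g_j(\bx)\neq0$.
\end{assumption}

By a {\it cone} we mean a subset of $\R^n$ that is stable under addition and under multiplication by positive scalars; it need not contain $0$. We write ``$\bc\geq0$ on $C$'' when $\langle\bc,\bv\rangle\geq0$ for all $\bv\in C$. Here is the step that removes one constraint.

\begin{lem}
\label{drop}
Let $C$ be a cone and $\ba,\bc\in\R^n$. If $D:=\{\bv\in C:\langle\ba,\bv\rangle<0\}$ is nonempty and $\bc\geq0$ on $D$, then $\bc+\lambda\ba\geq0$ on $C$ for some $\lambda\geq0$.
\end{lem}

\begin{proof}
The set $D$ consists of the positive multiples of the points of $S:=\{\bu\in C:\langle\ba,\bu\rangle=-1\}$. Hence
\begin{equation}
\label{lambda}
\lambda:=\inf_{\bu\in S}\,\langle\bc,\bu\rangle
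\end{equation}
lies in $[0,\infty)$, and $\bc+\lambda\ba\geq0$ on $S$, thus on $D$. Given $\bv\in C$, fix $s>|\langle\ba,\bv\rangle|$. For every $\bu\in S$ we have $\bv+s\bu\in D$, and so
\[
0\,\leq\,\langle\bc+\lambda\ba,\bv+s\bu\rangle
\,=\,\langle\bc+\lambda\ba,\bv\rangle+s\,(\langle\bc,\bu\rangle-\lambda).
\]
Taking the infimum over $\bu\in S$ gives $\langle\bc+\lambda\ba,\bv\rangle\geq0$.
\end{proof}

\begin{thm}[Lasserre]
\label{main}
In problem (\ref{defpb}), let $f$ and $\K$ be convex, and suppose that Slater's condition and Assumption \ref{ass1} hold. Then $\bx\in\K$ is a minimizer if and only if it is a KKT point.
\end{thm}

\begin{proof}
Number the constraints so that those vanishing at $\bx$ are $g_1,\ldots,g_p$, where $0\leq p\leq m$, and put $\ba_j:=\nabla g_j(\bx)$. Let $\by\in\K$ and $j\leq p$. Since $\K$ is convex, $t\mapsto g_j(\bx+t(\by-\bx))$ is nonpositive on $[0,1]$. It vanishes at $t=0$, so
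\begin{equation}
\label{support}
\langle\ba_j,\by-\bx\rangle\,\leq\,0.
\end{equation}

{\em If} part. At a KKT point $\lambda_j=0$ for $j>p$. By convexity of $f$ and (\ref{support}), every $\by\in\K$ satisfies
\[
f(\by)-f(\bx)\,\geq\,\langle\nabla f(\bx),\by-\bx\rangle
\,=\,-\sum_{j=1}^p\lambda_j\langle\ba_j,\by-\bx\rangle\,\geq\,0.
\]

{\em Only if} part. Let $\bx$ be a minimizer, and consider the cones
\[
C_k:=\{\,\bv\in\R^n\::\:\langle\ba_j,\bv\rangle<0\ \mbox{ for }1\leq j\leq k\,\},
\qquad k=0,\ldots,p.
\]
They all contain $\bx_0-\bx$. Indeed, for $j\leq p$, Slater's condition and continuity give $\bx_0+\varepsilon\ba_j\in\K$ for small $\varepsilon>0$, so by (\ref{support}) and Assumption \ref{ass1},
\begin{equation}
\label{strict}
\langle\ba_j,\bx_0-\bx\rangle\,\leq\,-\varepsilon\Vert\ba_j\Vert^2\,<\,0.
\end{equation}
If $\bv\in C_p$, then $\bx+t\bv\in\K$ for small $t>0$, because at $\bx$ each $g_j$ is either negative, or zero with negative derivative along $\bv$. As $\bx$ is a minimizer, $\nabla f(\bx)\geq0$ on $C_p$.

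Starting from $\bc=\nabla f(\bx)$, apply Lemma \ref{drop} for $k=p,\ldots,1$ in turn, with $C=C_{k-1}$, $\ba=\ba_k$ and $D=C_k$, each time replacing $\bc$ by the resulting vector $\bc+\lambda_k\ba_k$. This yields $\lambda_p,\ldots,\lambda_1\geq0$ such that
\[
\nabla f(\bx)+\sum_{j=1}^p\lambda_j\ba_j\,\geq\,0\quad\mbox{on }C_0=\R^n.
\]
This vector is therefore zero, and (\ref{kkt}) holds with $\lambda_j:=0$ for $j>p$.
\end{proof}

Some counterpart of Lemma \ref{drop} must occur in every proof. Indeed, for linear $f$ and $g_j$ and $\bx=0$, Theorem \ref{main} is Farkas' lemma for a strictly feasible system.

Notice also that the functions were only examined along lines, and that neither the dimension nor the topology of $\R^n$ played a role. So the same proof works in any real vector space, for functions whose two-sided directional derivatives exist at every point and are linear in the direction. One reads the gradients as linear forms, and obtains the strict inequality in (\ref{strict}) from the point $\bx_0+\varepsilon\mathbf{e}_j$, where $\mathbf{e}_j$ is any vector on which the nonzero form $\ba_j$ is positive.

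Finally, (\ref{lambda}) is a formula for the multipliers, valid whether or not the infimum is attained.

\begin{ex}
{\rm
Take $n=2$, $f(\bx)=3x_1+x_2$, $g_1(\bx)=1-x_1x_2$ and $g_2(\bx)=1-x_1$, a variant of the example in \cite{las1}. The set $\K=\{\bx:x_1\geq1,\ x_2\geq1/x_1\}$ is convex although $g_1$ is not. Assumption \ref{ass1} holds, and so does Slater's condition with $\bx_0=(2,2)$. At the minimizer $\bx=(1,1)$ we have $\ba_1=(-1,-1)$ and $\ba_2=(-1,0)$. Removing the second constraint gives
\[
\lambda_2=\inf\,\{\,3u_1+u_2\::\:u_1+u_2>0,\ u_1=1\,\}=2,
\]
and turns $\bc=(3,1)$ into $\bc+2\ba_2=(1,1)$. Removing the first then gives
\[
\lambda_1=\inf\,\{\,u_1+u_2\::\:u_1+u_2=1\,\}=1.
\]
As expected, $\nabla f(\bx)+\ba_1+2\ba_2=0$.
}
\end{ex}

\end{document}
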